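\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Sharper Bicriteria Approximations for\\ Small Dense Bipartite-like Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a graph contains a subgraph of volume at most $k$ and \emph{bipartiteness ratio} at most $\theta$. Li and Peng showed how to find one of volume at most $2k^{1+\epsilon}$ and ratio at most $4\sqrt{\theta/\epsilon}$. We achieve ratio $3\sqrt\theta+O(\theta/\epsilon)$ at the same volume, in time that is polynomial whenever either $\epsilon$ or $\theta$ is fixed. The leading term is independent of $\epsilon$, and is optimal up to its constant under the Unique Games Conjecture. In quasi-polynomial time we also achieve ratio $O(\theta\log^{2/3}k)$ at volume $2k$. Both results follow from an algorithm for conductance that has no square-root loss: if some set has volume at most $k$ and conductance at most $\phi$, it finds a set of volume at most $2k^{1+\epsilon}$ and conductance $O(\phi/\epsilon)$. It runs in polynomial time for each fixed $\phi$ and in quasi-polynomial time in general.
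\end{abstract}

\section{Introduction}
This paper is about small subgraphs that are nearly bipartite and nearly isolated. Let $G=(V,E)$ be an undirected graph, let $L,R\subseteq V$ be disjoint, and put $U=L\cup R$. Following Trevisan~\cite{Tre}, the \emph{bipartiteness ratio}, or \emph{B-ratio}, of the pair is
\[
\beta(L,R)=\frac{2e(L)+2e(R)+e(U,\bar U)}{\vol(U)}.
\]
Here $e(\cdot)$ counts the edges inside a set or between two sets, and $\vol(U)$ is the total degree of $U$. With no restriction on the volume, Trevisan's spectral algorithm finds a pair of B-ratio at most $2\sqrt\theta$ whenever one of B-ratio $\theta$ exists.

Pairs of small B-ratio model communities in Web graphs~\cite{KRRT}, where the interesting pairs are much smaller than the graph. For this reason Li and Peng~\cite{LP} added a volume bound $k$. Their main theorem gives volume $2k^{1+\epsilon}$ and B-ratio $4\sqrt{\theta/\epsilon}$, so controlling the volume costs a \emph{factor} $1/\sqrt\epsilon$ over Trevisan's bound. The same factor appears in the corresponding algorithms for conductance~\cite{KL12,OT}. We show that an \emph{additive} term $O(\theta/\epsilon)$ suffices.

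\subsection{Our Results}
Throughout, $n=|V|$, $k\ge2$ is an integer, and $O(\cdot)$ hides only absolute constants.

\begin{theorem}\label{thm:main}
Suppose that $G$ has a pair $U=(L,R)$ with $\vol(U)\le k$ and $\beta(L,R)\le\theta\le1$. For any $0<\epsilon<1/2$, the deterministic algorithm \texttt{PeelDB} finds a pair $(X,Y)$ with
\[
\vol(X\cup Y)\le 2k^{1+\epsilon},\qquad \beta(X,Y)\le 3\sqrt\theta+O(\theta/\epsilon),
\]
in time $n^{O(1)}k^{O(\min\{1/\epsilon^2,\,1/\theta\})}$.
\end{theorem}

For example, $\epsilon=\sqrt\theta$ gives B-ratio $O(\sqrt\theta)$ at volume $2k^{1+\sqrt\theta}$, where~\cite{LP} gives $O(\theta^{1/4})$. Under the Unique Games Conjecture the constant $3$ cannot be made arbitrarily small, even for $k=\vol(V)$. Indeed, with a constant $c$ in its place, the recursion of~\cite{Tre} would leave a fraction $O(c\sqrt\eta)+o(\sqrt\eta)$ of the edges uncut in Max Cut instances of value $1-\eta$. For small $c$ this contradicts~\cite{KKMO}.

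With quasi-polynomial time, by which we mean $\exp(\log^{O(1)}(nk))$, we obtain bounds that are linear in $\theta$.

\begin{theorem}\label{thm:quasi}
Under the assumptions of Theorem~\ref{thm:main}, a randomized quasi-polynomial time algorithm finds, with high probability,
\begin{enumerate}
\item a pair of volume at most $2k^{1+\epsilon}$ and B-ratio $O\big(\theta(\sqrt{\log k}+1/\epsilon)\big)$;
\item a pair of volume at most $2k$ and B-ratio $O(\theta\log^{2/3}k)$.
\end{enumerate}
\end{theorem}

Both theorems rest on a result about the \emph{conductance} $\phi(S)=e(S,\bar S)/\vol(S)$.

\begin{theorem}\label{thm:cond}
Suppose that $G$ has a nonempty set of volume at most $k$ and conductance at most $\phi$. For any $0<\epsilon<1/2$ one can find a nonempty set of volume at most $2k^{1+\epsilon}$ and conductance
\begin{enumerate}
\item $O\big(\phi/\epsilon+\sqrt{\delta\phi/\epsilon}\big)$, deterministically in time $n^{O(1)}k^{O(1/\delta^2)}$, for any $0<\delta\le1$;
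\item $O(\phi/\epsilon)$, with high probability in quasi-polynomial time.
\end{enumerate}
\end{theorem}

Taking $\delta=\min\{1,\phi/\epsilon\}$ in the first part gives conductance $O(\phi/\epsilon)$ in polynomial time for each fixed $\phi$. This replaces the bound $O(\sqrt{\phi/\epsilon})$ of~\cite{KL12,OT}.

The improvement has a cost. The exponent of the running time in~\cite{LP} is an absolute constant, whereas ours depends on $\epsilon$ or $\theta$, and our algorithms are not local. If the exponent must be independent of $\epsilon$ and $\theta$, our proof gives $3\sqrt\theta+O(\theta/\epsilon)+\gamma\sqrt{\theta/\epsilon}$ for any fixed $\gamma>0$. We do not know whether Theorem~\ref{thm:quasi} holds in polynomial time.

\subsection{Our Techniques}
Imagine a random set $S$ of size at most $k$ and average conductance $\phi$, of which we know only a few moments. For a vertex $v$, at most $k^{1+\epsilon}$ vertices $u$ have $\Pr[u\in S\mid v\in S]>k^{-\epsilon}$. Call them \emph{near} $v$. Let $C$ be the intersection of $q=O(1/\epsilon)$ independent copies of $S$. After a normalization, $C$ has average conductance $O(q\phi)$, and if it contains $v$ it almost surely contains only vertices near $v$. The moments of $C$ are the $q$th powers of those of $S$, so the construction also makes sense for a solution of a semidefinite relaxation (Lemma~\ref{lem:power}).

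We would like to sweep the vectors $u\mapsto\Pr[u,v\in C]$. However, summing over $v$ counts each outcome $C$ exactly $|C|$ times, and the large outcomes may have large boundary. Weighting by $1/|C|$ would correct this, but that weight has no good low-degree approximation.

Our main step is to build a substitute for this weight. We run a random walk inside $C$ that is killed at a \emph{small} rate on the boundary, and we weight by its squared survival probability. A small killing rate makes the decay of the walk linear in the conductance, which is why no square root appears. The bias is at most a factor $k$, so after logarithmically many relaxation times it no longer affects the decay rate (Lemma~\ref{lem:reweight}). In a bounded-degree graph the weights involve only small connected sets of vertices, which keeps the relaxation small. For very small $\phi$ we shorten the walk by running it over a low-stretch tree.

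To pass to the B-ratio, we peel the graph into pieces of volume at most $2k^{1+\epsilon}$ and search inside each piece. The edges leaving a piece are charged linearly. Only the edges inside it pay the loss of spectral or semidefinite rounding.

\subsection{Related Works}
Without a volume bound, Soma, Ye and Yoshida~\cite{SYY} give a fast $O(\log n)$-approximation for the B-ratio, and Min UnCut has an $O(\sqrt{\log n})$-approximation~\cite{ACMM}. Macgregor and Sun~\cite{MS} give a local algorithm based on PageRank in the double cover. Their theorem is stated with B-ratio $O(\sqrt\theta)$ and volume $O(k/\theta)$. With absolute constants, that statement applied to double covers would refute the Small-Set Expansion Hypothesis (compare~\cite{KL12}). We therefore read it as including the logarithmic factor of the underlying PageRank analysis~\cite{ACL}.

For conductance with output volume $O(k)$, the known guarantees include $O(\sqrt{\phi\log k})$~\cite{KL12,OT}, recently obtained locally in almost linear time~\cite{LXYZ}. They also include $O(\phi\sqrt{\log n\log(\vol(V)/k)})$, due to Bansal et al.~\cite{BFK}, and $O(\phi\log k)$. Anand, Lee, Li and Saranurak~\cite{ALLS} replace $k$ in the last logarithm by the size of the optimal cut. These approximation factors are logarithmic in the worst case. Corollary~\ref{cor:sse} gives $O(\log^{2/3}k)$, in quasi-polynomial time.

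Several of our ingredients are known. The relaxation is a part of the Lasserre hierarchy~\cite{Las}, with size constraints similar to those of~\cite{BFK}. Reweighting such solutions by polynomials was developed in~\cite{BKS}, and random walks were used to round hierarchies in~\cite{HST}. Choosing a time at which a walk decays slowly comes from Arora, Barak and Steurer~\cite{ABS}. Replacing vertices by expanders is classical; see~\cite[Appendix B]{RS} for small sets. Lemma~\ref{lem:walk} is a version of the results of Raghavendra and Schramm~\cite{RS} and Kwok and Lau~\cite{KL14} on graph powers. Our peeling uses flow-based trimming in the spirit of~\cite{LR,SW,ALLS}, and Lemma~\ref{lem:inside} adapts the rounding of~\cite{BFK} to the double cover. What we believe to be new is the rounding of Section~\ref{sec:cond}.

\section{Preliminaries}
The input graph has no loops or isolated vertices, and each edge has a rational weight $w_{uv}\ge1$. Edges are counted with their weights, and $d(u)$ is the weighted degree. Running times suppress polynomial factors in the bit length of the input. In Theorem~\ref{thm:cond} we also allow loops, with a loop adding its weight once to the degree. We write $\partial S=e(S,\bar S)$.

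For $P\subseteq V$ and $g\in\mathbb R^P$ define
\[
\inn(g)=\sum_{uv\in E,\ u,v\in P}w_{uv}|g_u+g_v|,\qquad
\out(g)=\sum_{u\in P}e(u,\bar P)|g_u|,\qquad
\vol(g)=\sum_{u\in P}d(u)|g_u|.
\]
A pair $(X,Y)$ inside $P$ corresponds to the vector $\xi=\one_X-\one_Y$, and $\beta(X,Y)=(\inn(\xi)+\out(\xi))/\vol(\xi)$.

\begin{fact}[Sweep]\label{fact:sweep}
If $g\ne0$, then one of the pairs $(\{g>r\},\{g<-r\})$ with $r\ge0$ is nonempty and has B-ratio at most $(\inn(g)+\out(g))/\vol(g)$.
\end{fact}
This holds because each of the three quantities is the integral over $r$ of its value on these pairs.

We use two further published results, both only for the quasi-polynomial time algorithms.

\begin{lemma}[\cite{FRT}]\label{lem:frt}
Consider a metric $\rho$ on $N$ points whose nonzero distances differ by a factor at most $2^J$, $J\ge1$, and nonnegative weights $w_{ab}$. In randomized polynomial time one can find a tree $\cT$ on these points in which every path has $O(J)$ edges and $\sum w_{ab}\rho_{\cT}(a,b)\le O(\log N)\sum w_{ab}\rho(a,b)$. Here $\rho_\cT$ adds up $\rho$ along the tree path.
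\end{lemma}
To obtain this form, take the hierarchy of clusters of~\cite{FRT}, which has $O(J)$ levels, and identify each cluster with the point representing one of its children.

\begin{lemma}[Orthogonal separators \cite{CMM}, {\cite[Theorem 2.2]{BFK}}]\label{lem:os}
Let $\mathcal X$ be a set of vectors, containing $0$, whose squared distances obey the triangle inequality, and let $m\ge2$. In polynomial time one can sample $Z\subseteq\mathcal X$ such that, for some $\alpha\ge|\mathcal X|^{-O(1)}$ and $D_0=O(\sqrt{\log|\mathcal X|\log m})$:
\begin{enumerate}
\item $\Pr[a\in Z]=\alpha\|a\|^2$;
\item $\Pr[a,b\in Z]\le\Pr[a\in Z]/m$ whenever $\|a-b\|^2\ge\frac14\min\{\|a\|^2,\|b\|^2\}$;
\item $Z$ contains exactly one of $a,b$ with probability at most $\alpha D_0\|a-b\|^2$.
\end{enumerate}
\end{lemma}

\section{Approximation Algorithm for Small Sets of Small Conductance}\label{sec:cond}
In this section we describe the algorithm behind Theorem~\ref{thm:cond}, analyze its steps in order, and then prove the theorem.

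We first work with an unweighted multigraph $H$ on a set $I$ of $N\ge2$ \emph{nodes} and an additional \emph{root} $o$. Each node has degree at most an absolute constant $\Delta$. For $B\subseteq I$, the boundary $\partial B$ includes the edges from $B$ to $o$.

\begin{proposition}\label{prop:core}
Suppose that a nonempty $S\subseteq I$ has $|S|\le s-1$ and $\partial S\le\phi|S|/2$. Let $0<\tau<1$, let $q$ be an integer with $\tau^{q-1}\le1/(200s^2)$, and suppose that $\psi:=2q\phi\le1$. Then one can find a nonempty $B\subseteq I$ with $|B|\le1.1s/\tau$ and $\partial B\le32\psi|B|$,
\begin{enumerate}
\item[(a)] deterministically in time $(N/\phi)^{O(1)}s^{O(1/\psi^2)}$;
\item[(b)] with high probability in time $N^{O(\Lambda^4)}$, where $\Lambda=\log(Ns/\phi)$.
\end{enumerate}
\end{proposition}

The algorithm is called \texttt{SwpInt}, for ``sweep an intersection''.
\begin{center}
\begin{tabular}{|p{0.95\textwidth}|}
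\hline
\texttt{SwpInt}$(H,s,\phi,\tau,q)$\\
\hline
\begin{enumerate}
\item Find a solution $y$ of the relaxation (\ref{eq:sdp}).
\item Raise its moments to the power $q$ to obtain $z$ (Lemma~\ref{lem:power}).
\item Choose a tree $\cT$ and compute polynomial weights $f$ (Lemma~\ref{lem:reweight}).
\item For each $v\in I$, sweep the vector $|g_v|$ defined in Lemma~\ref{lem:round}. Among the nonempty sweep sets with at most $1.1s/\tau$ nodes, output one minimizing $\partial B/|B|$.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}

\subsection{A Relaxation and Its Powers}
We use variables $x_u\in\{0,1\}$ for $u\in I$ and set $x_o=0$. Polynomials are multilinear, so two polynomials are equal if they agree on $\{0,1\}^I$. Write
\[
[a,b]=x_a(1-x_b),\qquad \sep_{ab}=[a,b]+[b,a],\qquad |x|=\sum_{u\in I}x_u,\qquad \partial x=\sum_{ab\in E(H)}\sep_{ab}.
\]
For $a\in I$ and $b\ne a$ we call $[a,b]$ an \emph{event}. Thus $[a,o]=x_a$ is an event, while $[o,a]=0$.

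Let $\cF$ be a family of subsets of $I$ that is closed under taking subsets and contains all sets of at most five nodes. It will be specified later. A polynomial is \emph{admissible} if it is a linear combination of the monomials $x_X=\prod_{u\in X}x_u$ with $X\in\cF$. A linear functional $y$ on the span of the monomials $x_{X\cup Y}$, $X,Y\in\cF$, is \emph{positive} if $y(p^2)\ge0$ for all admissible $p$. Positive functionals satisfy the Cauchy--Schwarz inequality. They are also nonnegative on nonnegative functions of at most five variables, since these are sums of admissible squares.

The relaxation asks for a positive $y$ such that
\begin{equation}\label{eq:sdp}
y(1)=1,\quad y(|x|)\ge\tfrac12,\quad y(\partial x)\le\phi\,y(|x|),\quad y(A|x|)\le s\,y(A)\ \text{ for all events }A.
\end{equation}
Evaluation at $\one_S$ is a solution. Mix it with a small multiple of the product distribution of density $1/(2N)$. This makes all inequalities strict and the moment matrix positive definite, with margins of polynomial bit length. The feasible region is bounded, so the ellipsoid method finds an exactly feasible rational $y$ in time polynomial in $|\cF|$ and the input length.

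\begin{lemma}[Intersection Lemma]\label{lem:power}
From $y$ one can compute a positive functional $z$ with $z(|x|)>0$, and sets $\Gamma_v\subseteq I$ with $|\Gamma_v|\le s/\tau$, such that
\begin{enumerate}
\item $z(\partial x)\le\psi\,z(|x|)$;
\item $z(A|x|)\le s\,z(A)$ for all events $A$;
\item $\sum_v\sum_{u\notin\Gamma_v}z(x_ux_v)\le z(|x|)/(200s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Abbreviate $y_a=y(x_a)$, $y_{ab}=y(x_ax_b)$, and so on. For $r>0$ let $I_r=\{u:y_u>0,\ y_u^{1-q}>r\}$. Define $z_r(x_X)=y(x_X)^q$ if $X\subseteq I_r$, and $z_r(x_X)=0$ otherwise. By the Schur product theorem, each $z_r$ is positive.

We have $\int_0^\infty z_r(x_a)\,dr=y_a$. If $y_a\ge y_b$ and $y_a>0$, Bernoulli's inequality gives
\[
\int_0^\infty z_r(x_ax_b)\,dr=y_a(y_{ab}/y_a)^q\ge y_a-q(y_a-y_{ab}).
\]
Hence $\int z_r(\sep_{ab})\,dr\le2q\,y(\sep_{ab})$ for all $a,b$, including $b=o$. Summing over the edges gives $\int z_r(\partial x)\,dr\le\psi\int z_r(|x|)\,dr$. So one of the at most $N$ nonempty sets $I_r$ yields a functional $z=z_r$ satisfying the first claim.

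For the second claim let $A=[a,b]$. If $a\notin I_r$, both sides vanish. If $b\notin I_r$, we may replace $b$ by $o$. In the remaining cases, for every $v$,
\[
z(Ax_v)\le y_{av}^q-y_{abv}^q=(y_{av}-y_{abv})\sum_{j=0}^{q-1}y_{av}^jy_{abv}^{q-1-j}\le y(Ax_v)\sum_{j=0}^{q-1}y_a^jy_{ab}^{q-1-j}.
\]
Summing over $v$ and using (\ref{eq:sdp}) gives $z(A|x|)\le s(y_a^q-y_{ab}^q)=s\,z(A)$.

Finally let $\Gamma_v=\{u:y_{uv}>\tau y_v\}$. The constraint for the event $x_v$ says $\sum_uy_{uv}\le sy_v$. It follows that $|\Gamma_v|\le s/\tau$ and $\sum_{u\notin\Gamma_v}y_{uv}^q\le s\tau^{q-1}y_v^q\le y_v^q/(200s)$. Summing over $v\in I_r$ gives the third claim.
\end{proof}

\subsection{Reweighting by a Random Walk}
Define the size-biased functional $z^*(p)=z(|x|\,p)=\sum_vz(x_vp)$. We now show how to transfer an inequality from $z$ to $z^*$.

Fix finitely many events $A_i$ and numbers $m_i>0$, $c_i\ge0$ and $c_{ij}=c_{ji}\ge0$, with $c_{ii}=0$ and
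\begin{equation}\label{eq:diag}
c_i+2\sum_jc_{ij}\le m_i.
\end{equation}
For a vector $f=(f_i)$ of polynomials define two quadratic forms, with polynomial values, and a linear map:
\begin{gather*}
\cN(f)=\sum_im_iA_if_i^2,\qquad
\cQ(f)=\sum_ic_iA_if_i^2+\sum_{i<j}c_{ij}A_iA_j(f_i-f_j)^2,\\
(Mf)_i=\Big(1-\frac{c_i+\sum_jc_{ij}}{m_i}\Big)f_i+\sum_j\frac{c_{ij}}{m_i}\big(A_jf_j+(1-A_j)f_i\big).
\end{gather*}
For a fixed $x$, the map $M$ is one step of a killed random walk on the events that occur. Expanding gives the following identity of the associated bilinear forms:
\begin{equation}\label{eq:adjoint}
\cN(g,Mf)=\cN(g,f)-\cQ(g,f).
\end{equation}
Call $A_i$ and $A_j$ \emph{adjacent} if $c_{ij}>0$. A \emph{$T$-cluster} is the set of nodes appearing in a connected family of at most $T+1$ events.

\begin{lemma}[Reweighting Lemma]\label{lem:reweight}
Suppose that $z(\cN(\one))>0$ and $z(\cQ(\one))\le\lambda z(\cN(\one))$, where $0<\lambda\le1/2$. Let $T$ be the least integer with $(1-\lambda)^{2T}\le1/s$. Suppose that $\cF$ contains the union of any $T$-cluster with any five nodes. Then for some $t<T$ the vector $f=M^t\one$ satisfies
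\begin{enumerate}
\item $z^*(\cQ(f))\le4\lambda\,z^*(\cN(f))$;
\item $z^*(\cN(f))\ge z(\cN(\one))/s$;
\item $z(x_ux_vf_i^2)\le z(x_ux_v)$ for all $u,v,i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $f^t=M^t\one$ for $t\le T$. We claim that $f^t_i$ is a convex combination of $\{0,1\}$-valued polynomials $\chi$, each of whose monomials is contained in the nodes of a connected family of at most $t+1$ events including $A_i$. This follows by induction from the formula for $M$, since $A_j\chi+(1-A_j)\chi'$ is $\{0,1\}$-valued whenever $\chi$ and $\chi'$ are. In particular, all polynomials squared below are admissible.

For each such $\chi$ we have
\[
z((x_ux_v\chi)^2)=z(x_ux_v)-z\big((x_ux_v(1-\chi))^2\big)\le z(x_ux_v).
\]
The third claim follows, for every $t$, because $p\mapsto z(p^2)^{1/2}$ is a seminorm.

On the span of $f^0,\dots,f^T$, the forms $z\circ\cN$, $z^*\circ\cN$ and $z^*\circ\cQ$ are positive semidefinite. Let $a_t=z(\cN(f^t))$ and $a_t^*=z^*(\cN(f^t))$. By (\ref{eq:adjoint}) and Cauchy--Schwarz,
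\[
(1-\lambda)a_0\le z(\cN(f^0,f^1))\le\sqrt{a_0a_1},\qquad a_t=z(\cN(f^{t-1},f^{t+1}))\le\sqrt{a_{t-1}a_{t+1}}\quad(0<t<T).
\]
Therefore $a_t\ge(1-\lambda)^{2t}a_0$ for all $t\le T$.

If $A_i=[a,b]$, then $x_aA_i=A_i$. Keeping only the term $v=a$ in $\sum_vz(x_vA_i(f^t_i)^2)$ shows that $a_t^*\ge a_t$. The second claim now holds for every $t<T$, by the minimality of $T$.

Lemma~\ref{lem:power} gives $a_0^*\le sa_0$. If we had $a^*_{t+1}<(1-\lambda)^4a^*_t$ for all $t<T$, then
\[
a_T^*<(1-\lambda)^{4T}sa_0\le(1-\lambda)^{2T}a_0\le a_T,
\]
which is impossible. So we can fix $t<T$ with $a^*_{t+1}\ge(1-4\lambda)a^*_t$. Let $f=f^t$ and $h=f-Mf$.

We have $z^*(\cQ(h))\le z^*(\cN(h))$. This follows from (\ref{eq:diag}) and the identity
\[
2A_ih_i^2+2A_jh_j^2-A_iA_j(h_i-h_j)^2=A_iA_j(h_i+h_j)^2+2A_i(1-A_j)h_i^2+2A_j(1-A_i)h_j^2 .
\]
By (\ref{eq:adjoint}) and Cauchy--Schwarz,
\[
z^*(\cN(h))=z^*(\cQ(h,f))\le\sqrt{z^*(\cN(h))\,z^*(\cQ(f))},
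\]
so $z^*(\cN(h))\le z^*(\cQ(f))$. Consequently
\[
a^*_{t+1}=a^*_t-2z^*(\cQ(f))+z^*(\cN(h))\le a_t^*-z^*(\cQ(f)),
\]
and the first claim follows.
\end{proof}

\subsection{From Weights to Sweep Sets}
Let $\cT$ be a tree on $I\cup\{o\}$, whose edges need not belong to $H$. We introduce weighted \emph{demands}. Each edge of $H$ is a demand of weight $1$, and each pair $(u,o)$ with $u\in I$ is a demand of weight $1600\psi$.

A demand $e=(a,b)$ of weight $w_e$ defines a closed walk, which follows $\cT$ from $a$ to $b$ and returns to $a$ in one step. If the $i$th step of this walk is $(a',b')$, put $F_{e,i}=[a',b']$ and $F'_{e,i}=[b',a']$. For $\ell\ge3$ and $\sigma\ge1$, we call $\cT$ \emph{$(\ell,\sigma)$-good} if all these walks have at most $\ell$ steps and
\begin{equation}\label{eq:good}
\sum_ew_e\sum_iz(F_{e,i}+F'_{e,i})\le\sigma\psi\,z(|x|).
\end{equation}
From now on we use the events that appear in these walks. For $f$ indexed by them, and omitting terms that contain a zero factor $[o,a]$, define
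\begin{align*}
\Size(f)&=\sum_{u\in I}x_uf_{[u,o]}^2,&
\Cut(f)&=\sum_{ab\in E(H)}\big([a,b]f_{[a,b]}^2+[b,a]f_{[b,a]}^2\big),\\
\Len(f)&=\sum_ew_e\sum_i\big(F_{e,i}f_{F_{e,i}}^2+F'_{e,i}f_{F'_{e,i}}^2\big),&
\Var(f)&=\sum_ew_e\sum_{i,j}F_{e,i}F'_{e,j}\big(f_{F_{e,i}}-f_{F'_{e,j}}\big)^2.
\end{align*}
We will apply Lemma~\ref{lem:reweight} to
\[
\cN=\Size+\frac{\Len}{16\sigma\psi},\qquad
\cQ=\frac{\Cut+\Len/\sigma+\sigma\Var}{64\sigma^2\ell\psi},\qquad
\lambda=\frac1{32\sigma^2\ell}.
\]
These choices give $T=O(\sigma^2\ell\log s)$, and two events are adjacent only if they appear in the same walk.

\begin{lemma}\label{lem:round}
Suppose that $\cT$ is $(\ell,\sigma)$-good and that $\cF$ contains the union of any $T$-cluster with any $\ell+2$ nodes. Then one can compute vectors $g_v\in\mathbb R^I$, $v\in I$, such that some set $B=\{u:|g_v(u)|>r\}$ is nonempty and has $|B|\le1.1s/\tau$ and $\partial B\le32\psi|B|$.
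\end{lemma}
\begin{proof}
We first check the hypotheses of Lemma~\ref{lem:reweight}. Suppose that an event has total coefficient $\nu$ in $\Len$. Its coefficient in $\Cut$ is at most $\nu$, and the pairs containing it have total coefficient at most $\ell\nu$ in $\Var$. Since $\nu+\nu/\sigma+2\sigma\ell\nu\le4\sigma\ell\nu$, condition (\ref{eq:diag}) holds. Moreover $\Var(\one)=0$, so Lemma~\ref{lem:power} and (\ref{eq:good}) give
\[
z(\cQ(\one))\le\frac{2\psi\,z(|x|)}{64\sigma^2\ell\psi}=\lambda z(|x|)\le\lambda z(\cN(\one)).
\]

Take the vector $f$ from Lemma~\ref{lem:reweight}. Write $\Size^*$ for $z^*(\Size(f))$, and similarly for the other forms. The first claim of that lemma reads
\[
\Cut^*+\Len^*/\sigma+\sigma\Var^*\le8\psi\,\Size^*+\Len^*/(2\sigma).
\]
Therefore
\begin{equation}\label{eq:energy}
\Cut^*+\Len^*/\sigma+\sigma\Var^*\le16\psi\,\Size^*.
\end{equation}
In particular $\cN^*\le2\Size^*$, and the second claim gives $\Size^*\ge z(|x|)/(2s)>0$.

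For a node $v$ and an event $A$ let $p^v_A=z(x_vAf_A^2)\ge0$, and put $p^v_{[o,a]}=0$. Then $\sum_{v,u}p^v_{[u,o]}=\Size^*$. The third claims of Lemmas~\ref{lem:reweight} and~\ref{lem:power} give
\begin{equation}\label{eq:far}
\sum_v\sum_{u\notin\Gamma_v}p^v_{[u,o]}\le\frac{z(|x|)}{200s}\le\frac{\Size^*}{100}.
\end{equation}

Let $\gamma^v_{ab}=p^v_{[a,b]}-p^v_{[b,a]}$. Define $g_v(u)$ to be the sum of $\gamma^v$ over the steps of the tree path from $u$ to $o$, with $g_v(o)=0$. For a demand $e=(a,b)$, dropping the subscript $e$ from its events, we have
\[
\mathrm{err}^v_e:=g_v(a)-g_v(b)-\gamma^v_{ab}=\sum_ip^v_{F_i}-\sum_jp^v_{F'_j}.
\]

Since the walk is closed, $\sum_iF_i=\sum_jF'_j$ at every $x$. For each assignment to the nodes of the walk, fix a perfect matching between the $F_i$ that occur and the $F'_j$ that occur. Let $\pi_{ij}(x)$ indicate that $F_i$ is matched to $F'_j$. Then $\pi_{ij}$ depends on at most $\ell$ variables, and
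\[
\sum_j\pi_{ij}=F_i,\qquad\sum_i\pi_{ij}=F'_j,\qquad F_iF'_j-\pi_{ij}\in\{0,1\}.
\]
Hence $\mathrm{err}^v_e=\sum_{i,j}z\big(x_v\pi_{ij}(f_{F_i}^2-f_{F'_j}^2)\big)$.

For either choice of sign, $(\zeta^2+\omega^2)/\sigma+\sigma(\zeta-\omega)^2\pm(\zeta^2-\omega^2)$ is a sum of squares of linear forms in $\zeta,\omega$. Our assumption on $\cF$ makes these linear forms in $f_{F_i},f_{F'_j}$ admissible after multiplication by $x_v\pi_{ij}$ or by $x_v(F_iF'_j-\pi_{ij})$. So
\[
|\mathrm{err}^v_e|\le\frac1\sigma\sum_i\big(p^v_{F_i}+p^v_{F'_i}\big)+\sigma\sum_{i,j}z\big(x_vF_iF'_j(f_{F_i}-f_{F'_j})^2\big).
\]
Summing gives $\sum_{v,e}w_e|\mathrm{err}^v_e|\le\Len^*/\sigma+\sigma\Var^*$. We combine this with (\ref{eq:energy}), using $\sum_v\sum_{ab\in E(H)}|\gamma^v_{ab}|\le\Cut^*$ and $\gamma^v_{uo}=p^v_{[u,o]}$. The two kinds of demands yield
\[
\sum_v\sum_{ab\in E(H)}|g_v(a)-g_v(b)|\le16\psi\,\Size^*,\qquad
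\sum_{v,u}\big|g_v(u)-p^v_{[u,o]}\big|\le\frac{\Size^*}{100}.
\]

By (\ref{eq:far}), the sum of $|g_v(u)|$ over pairs with $u\in\Gamma_v$ is at least $0.98\,\Size^*$. The sum over the other pairs is at most $0.02\,\Size^*$. For $B_{v,r}=\{u:|g_v(u)|>r\}$ we conclude that
\[
\sum_v\int_0^\infty\Big(|B_{v,r}\cap\Gamma_v|-10|B_{v,r}\setminus\Gamma_v|-\frac{\partial B_{v,r}}{32\psi}\Big)dr\ge(0.98-0.2-0.5)\,\Size^*>0.
\]
Any set for which the integrand is positive is nonempty, has at most $1.1|\Gamma_v|$ nodes, and has boundary at most $32\psi$ times its size.
\end{proof}

It remains to choose $\cT$ and $\cF$.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Once $\cF$ is fixed, all steps take time polynomial in $|\cF|$, $T$ and $q\le1/\phi$.

(a) Let $\cT$ be the star centered at $o$, so that $\ell=3$. The walk of a demand $(a,b)$ contributes at most $2z(x_a+x_b)$ times its weight to (\ref{eq:good}). We may therefore take $\sigma=2(\Delta+1600)/\psi$, and then $T=O(\psi^{-2}\log s)$.

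The nodes of two adjacent events consist of a single node or of the two ends of an edge of $H$. So every $T$-cluster is a connected set of at most $2T+2$ nodes in $H-o$. As $H-o$ has bounded degree, there are $N2^{O(T)}$ such sets. Let $\cF$ consist of all subsets of unions of one such set with five nodes. Then $|\cF|\le N^{O(1)}s^{O(1/\psi^2)}$.

(b) Give distinct points $a,b\in I\cup\{o\}$ the distance $z(\sep_{ab})+\psi z(|x|)/N$. This is a metric, and its nonzero distances differ by a factor $O(N/\psi)$. By Lemma~\ref{lem:power}, the total weighted length of the demands is $O(\psi z(|x|))$. Lemma~\ref{lem:frt} gives an $(\ell,\sigma)$-good tree for values $\ell,\sigma=O(\Lambda)$ that can be fixed in advance. Then $T=O(\Lambda^4)$, and we let $\cF$ consist of all sets of at most $2T+\ell+4$ nodes.
\end{proof}

\subsection{General Graphs}
Two reductions take us from Proposition~\ref{prop:core} to Theorem~\ref{thm:cond}. In both of them, loops and arbitrary nonnegative rational weights are allowed, provided that all degrees are at least $1$.

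\begin{lemma}\label{lem:degree}
There is a constant $C_0$ with the following property. If a nonempty set $S$ has $\vol(S)\le k$ and $\phi(S)\le\phi$, where $\phi\ge1/k$, then one can find a nonempty $P$ with $\vol(P)\le1.3k^{1+\epsilon}$ and $\phi(P)\le C_0\phi/\epsilon$. This takes deterministic time $(nk)^{O(1)}k^{O(\epsilon^2/\phi^2)}$, or randomized quasi-polynomial time.
\end{lemma}
\begin{proof}
Let $\kappa=40k^2$. Replace each vertex $u$ with $d(u)\le k$ by a cloud of $\lceil\kappa d(u)\rceil$ nodes. On each cloud place an explicit bounded-degree expander, in which every set of at most half the nodes has at least as many leaving edges as nodes.

Give each node one port. For distinct clouds $u,v$, join $\lfloor\kappa w_{uv}\rfloor$ ports of $u$ to ports of $v$. Leave $\lfloor\kappa w_{uu}\rfloor$ ports of $u$ unused, and join all remaining ports to $o$. If $\hat P$ is the union of the clouds of $P$, then
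\[
\kappa\,\vol(P)\le|\hat P|\le(\kappa+1)\vol(P),\qquad \kappa\,\partial P\le\partial\hat P\le\kappa\,\partial P+|P|+|P|^2.
\]
Put $s=(\kappa+2)k$. Since $|S|\le\vol(S)\le k$ and $\kappa\phi\ge2k$, we have $|\hat S|\le s-1$ and $\partial\hat S\le2\phi|\hat S|$.

Take $\tau=k^{-\epsilon}$, $q=\lceil25/\epsilon\rceil+1$ and $\psi=8q\phi=\Theta(\phi/\epsilon)$. Then $\tau^{q-1}\le k^{-25}\le1/(200s^2)$. If $32\psi>1/10$, any single vertex of degree at most $k$ is a valid answer. Otherwise we apply Proposition~\ref{prop:core}, with $4\phi$ in place of $\phi$, and obtain a set $B$.

Let $P$ consist of the vertices with more than half of their cloud in $B$. By expansion, $|B\triangle\hat P|$ is at most the number of expander edges leaving $B$, and so at most $|B|/10$. Moving one node changes the number of cut port edges by at most one, and $\hat P$ cuts no expander edge. Hence $\partial\hat P\le\partial B$ and $0.9|B|\le|\hat P|\le1.1|B|$. This gives $\phi(P)\le64\psi$ and $\vol(P)\le1.21(1+2/\kappa)k^{1+\epsilon}\le1.3k^{1+\epsilon}$.
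\end{proof}

Let $W=(\mathrm{Id}+D^{-1}(w_{uv}))/2$ be the lazy random walk matrix, where $D$ is the diagonal matrix of degrees. For an integer $t\ge1$, let $G'$ be the graph with weight matrix $DW^{2t}$. It has the same degrees as $G$.

\begin{lemma}[cf.~\cite{RS,KL14}]\label{lem:walk}
Every set satisfies $\phi_{G'}(S)\le t\phi_G(S)$. Conversely, given $P$ with $\phi_{G'}(P)\le\eta\le1/6$, one can find $P'$ with $\vol(P')\le1.5\,\vol(P)$ and $\phi_G(P')\le54\eta/\sqrt t$.
\end{lemma}
\begin{proof}
In the degree-weighted inner product, $W$ is self-adjoint with spectrum in $[0,1]$. We have $\partial_GS=2\langle\one_S,(\mathrm{Id}-W)\one_S\rangle$ and $\partial_{G'}S=\langle\one_S,(\mathrm{Id}-W^{2t})\one_S\rangle$. For $\mu\in[0,1]$,
\[
2t\mu^{2t}(1-\mu)\le1-\mu^{2t}\le2t(1-\mu).
\]
The right inequality proves the first claim.

Let $h=W^t\one_P\in[0,1]^V$ and $V_0=\vol(P)=\sum_ud(u)h_u$. Then $\sum_ud(u)h_u(1-h_u)=\partial_{G'}P\le\eta V_0$. The left inequality gives $\sum_{uv\in E}w_{uv}(h_u-h_v)^2\le\eta V_0/t$.

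Put $g=\min\{\max\{h-1/3,0\},1/3\}$. Its support has volume at most $(1+3\eta)V_0\le1.5V_0$, and $\sum_ud(u)g_u\ge(1-3\eta)V_0/3\ge V_0/6$.

We bound $\sum_{uv\in E}w_{uv}|g_u-g_v|$. Edges with $|h_u-h_v|\ge1/6$ contribute at most $6\eta V_0/t$. Any other edge with $g_u\ne g_v$ has $h_u,h_v\in[1/6,5/6]$. Such edges have total weight at most $8\eta V_0$, so by Cauchy--Schwarz they contribute at most $3\eta V_0/\sqrt t$. The sum is therefore at most $9\eta V_0/\sqrt t$, and one of the level sets of $g$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
If $\phi<1/k$, no edge leaves the promised set, and we return a connected component of volume at most $k$. So assume $\phi\ge1/k$. The second part is then Lemma~\ref{lem:degree}.

For the first part let $\phi'=\epsilon\delta/(6C_0)$. If $\phi\ge\phi'$, Lemma~\ref{lem:degree} already runs within the stated time. Otherwise take $t=\lfloor\phi'/\phi\rfloor\le k$. The promised set has conductance at most $\phi'$ in $G'$. So Lemma~\ref{lem:degree}, applied to $G'$ and $\phi'$, finds a set $P$ with $\phi_{G'}(P)\le\delta/6$ within the stated time. Lemma~\ref{lem:walk} turns it into a set of volume at most $1.95k^{1+\epsilon}$ and conductance at most $9\delta/\sqrt t=O(\sqrt{\delta\phi/\epsilon})$.
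\end{proof}

\section{Approximation Algorithms for Small Dense Bipartite-like Subgraphs}
We now prove Theorems~\ref{thm:main} and~\ref{thm:quasi}. If $\theta<1/k$, the promised pair is a union of bipartite components and the problem is trivial. So assume $\theta\ge1/k$.

Fix one of the algorithms of Theorem~\ref{thm:cond}, with $\phi=2\theta$. Let $K=2k^{1+\epsilon}$ and $\Psi$ be its guarantees on volume and conductance. We say that it \emph{fails} if it does not return a set meeting them within its time bound.

\begin{center}
\begin{tabular}{|p{0.95\textwidth}|}
\hline
\texttt{PeelDB}$(G,k,\theta,\epsilon)$\\
\hline
\begin{enumerate}
\item Put $V_1=V$. For $i=1,2,\dots$, while $V_i\ne\emptyset$:
\begin{enumerate}
\item Form a graph $G_i$ on $V_i$ by turning the edges from $V_i$ to $V\setminus V_i$ into loops, so that degrees are preserved.
\item Run the conductance algorithm on $G_i$. If it fails, go to Step 2.
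\item Among the nonempty subsets of its output, let $P_i$ be one of least conductance in $G_i$. Put $V_{i+1}=V_i\setminus P_i$.
\end{enumerate}
\item Search for a pair inside each $P_i$, as described below, and output the best one.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}
Step 1(c) takes polynomial time by maximum flow computations~\cite{LR}.

Let $\xi=\one_L-\one_R$ be the promised pair, and let $\xi_i$ be its restriction to $P_i$. The quantities $\inn(\xi_i)$ and $\out(\xi_i)$ refer to the set $P_i$ in the original graph.

\begin{lemma}\label{lem:peel}
The sum $\Sigma=\sum_i\vol(\xi_i)$ is positive, and
\[
\sum_i\inn(\xi_i)\le2\theta\,\Sigma,\qquad\sum_i\out(\xi_i)\le(6\theta+2\Psi)\,\Sigma.
\]
\end{lemma}
\begin{proof}
If $U\cap V_i$ has at least half the volume of $U$, then its conductance in $G_i$ is at most $2\theta$, and the conductance algorithm does not fail. Hence $\Sigma\ge\vol(U)/2$. Both $\sum_i\inn(\xi_i)$ and $\partial U$ are at most $\theta\,\vol(U)\le2\theta\Sigma$, which proves the first inequality.

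Let $U_i=U\cap P_i$, and let $\varphi\le\Psi$ be the conductance of $P_i$ in $G_i$. By the choice of $P_i$, we have $\partial_{G_i}(P_i\setminus U_i)\ge\varphi\,\vol(P_i\setminus U_i)$. Subtracting this from $\partial_{G_i}P_i=\varphi\,\vol(P_i)$ gives
\[
e(U_i,V_{i+1})\le e(U_i,P_i\setminus U)+\Psi\,\vol(U_i).
\]
Summing, $\sum_ie(U_i,V_{i+1})\le\partial U+\Psi\Sigma$.

An edge counted by $\sum_i\out(\xi_i)$ either leaves $U$, in which case it is counted once, or lies inside $U$. In the second case it joins some $U_i$ to $V_{i+1}$ and is counted at most twice. The sum is thus at most $3\partial U+2\Psi\Sigma\le(6\theta+2\Psi)\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\sqrt{2\theta}$. For a piece $P=P_i$ and a nonzero $f\in\mathbb R^P$ define
\[
\mathcal R(f)=\frac{\frac1{2\gamma}\sum_{uv\in E,\ u,v\in P}w_{uv}(f_u+f_v)^2+\sum_{u\in P}e(u,\bar P)f_u^2}{\sum_{u\in P}d(u)f_u^2}.
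\]
In Step 2 we minimize $\mathcal R$ up to an additive error $\theta$, which is an eigenvector computation. We then sweep the vector $g_u=f_u|f_u|$. Since
\[
|g_u+g_v|\le|f_u+f_v|\,(|f_u|+|f_v|)\le\frac{(f_u+f_v)^2}{2\gamma}+\gamma(f_u^2+f_v^2),
\]
Fact~\ref{fact:sweep} gives a pair inside $P$ of B-ratio at most $\gamma+\mathcal R(f)$. Its volume is at most $K$.

For entries in $\{0,\pm1\}$ we have $(f_u+f_v)^2\le2|f_u+f_v|$. So Lemma~\ref{lem:peel} and averaging give an index $i$ with $\xi_i\ne0$ and $\mathcal R(\xi_i)\le2\theta/\gamma+6\theta+2\Psi$. The output therefore has B-ratio at most
\begin{equation}\label{eq:final}
2\sqrt{2\theta}+7\theta+2\Psi.
\end{equation}

Use the first part of Theorem~\ref{thm:cond} with $\delta=\min\{1,\max\{c\epsilon,\theta/\epsilon\}\}$, where $c>0$ is a small absolute constant. Then $2\Psi\le0.1\sqrt\theta+O(\theta/\epsilon)$, so (\ref{eq:final}) is at most $3\sqrt\theta+O(\theta/\epsilon)$. Finally, $\delta\ge\max\{c\epsilon,\sqrt{c\theta}\}$ and there are at most $n$ pieces, which gives the running time.
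\end{proof}

Taking $\delta$ to be a small constant in (\ref{eq:final}) gives the bound with a fixed exponent that was mentioned in the introduction. For Theorem~\ref{thm:quasi} we use a different search in Step 2.

\begin{lemma}\label{lem:inside}
Let $\vol(P)\le K$ and $2\le k'\le K$. There is a value $D_0=O(\sqrt{\log K\log(2K/k')})$ for which the following holds. Suppose that a nonzero $\zeta\in\{0,\pm1\}^P$ has $\vol(\zeta)\le k'$ and $D_0\,\inn(\zeta)+\out(\zeta)\le\rho\,\vol(\zeta)$, where $\rho>0$. Then in polynomial time one can find, with high probability, a pair inside $P$ of volume at most $2k'$ and B-ratio $O(\rho)$.
\end{lemma}
\begin{proof}
Introduce two copies $u^+,u^-$ of each $u\in P$, each inheriting $d(u)$ and $e(u,\bar P)$. Let $D_0$ be the bound of Lemma~\ref{lem:os} for at most $2K+1$ vectors and $m=24K/k'$.

We look for a vector $\bar a$ for each copy $a$. Together with $0$, these vectors must obey the triangle inequality for squared distances, and also
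\begin{gather*}
\langle\bar u^+,\bar u^-\rangle=0,\qquad\sum_ad(a)\|\bar a\|^2=1,\qquad\sum_bd(b)\langle\bar a,\bar b\rangle\le k'\|\bar a\|^2\ \text{ for all }a,\\
D_0\sum_{uv\in E,\ u,v\in P}w_{uv}\big(\|\bar u^+-\bar v^-\|^2+\|\bar u^--\bar v^+\|^2\big)+\sum_ae(a,\bar P)\|\bar a\|^2\le\rho.
\end{gather*}
This semidefinite program is feasible: give $u^\pm$ the scalar $\vol(\zeta)^{-1/2}$ if $\zeta_u=\pm1$, and $0$ otherwise. As usual, we ignore the arbitrarily small error in solving it.

Sample a set $Z$ of copies by Lemma~\ref{lem:os}, and put $\zeta'_u=\one[u^+\in Z]-\one[u^-\in Z]$. The first and third properties of $Z$ give $\mathbb E[\inn(\zeta')+\out(\zeta')]\le\alpha\rho$.

Fix $a$ with $\bar a\ne0$. The triangle inequalities through $0$ show that all inner products are nonnegative. They also show that $\|\bar a-\bar b\|^2<\|\bar a\|^2/4$ implies $\langle\bar a,\bar b\rangle\ge\frac34\|\bar a\|^2$. The copies $b$ this close to $a$ therefore have total degree at most $4k'/3$.

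Now condition on $a\in Z$. The remaining copies contribute at most $2K/m=k'/12$ to the expected volume of $Z$. By Markov's inequality, $\vol(Z)>2k'$ has probability at most $1/8$. The opposite copy of $a$ lies in $Z$ with probability at most $1/24$. Summing over $a$ gives $\mathbb E\big[\vol(\zeta')\one[\vol(Z)\le2k']\big]\ge\alpha/2$.

It follows that the random variable
\[
\vol(\zeta')\,\one[\vol(Z)\le2k']-\frac{\inn(\zeta')+\out(\zeta')}{4\rho}
\]
has mean at least $\alpha/4$. It is at most $K$, so it is positive with probability at least $\alpha/(4K)$. In that case $\zeta'$ is a pair of volume at most $2k'$ and B-ratio at most $4\rho$. We repeat the sampling polynomially many times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Run \texttt{PeelDB} with the second part of Theorem~\ref{thm:cond}, so that $\Psi=O(\theta/\epsilon)$. In Step 2, apply Lemma~\ref{lem:inside} to every piece, with some $k'\in[k,K]$ and $\rho=2D_0\theta+6\theta+2\Psi$. By Lemma~\ref{lem:peel} and averaging, some $\xi_i$ satisfies its hypothesis. We obtain a pair of volume at most $\min\{K,2k'\}$ and B-ratio
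\[
O\Big(\theta\sqrt{\log K\log(2K/k')}+\theta/\epsilon\Big).
\]
The choice $k'=K$ gives the first part. For the second, take $k'=k$ and $\epsilon=\frac13(\log_2k)^{-2/3}$. Then $\log(2K/k)=O(\log^{1/3}k)$, and both terms are $O(\theta\log^{2/3}k)$.
\end{proof}

The same factor holds for small-set expansion.

\begin{corollary}\label{cor:sse}
If $G$ has a nonempty set of volume at most $k$ and conductance at most $\phi$, then a randomized quasi-polynomial time algorithm finds a set of volume at most $4k$ and conductance $O(\phi\log^{2/3}k)$.
\end{corollary}
\begin{proof}
In the bipartite double cover of $G$, the two copies of the promised set form a pair of volume at most $2k$ and B-ratio at most $\phi$. Apply Theorem~\ref{thm:quasi} and project the resulting pair to $V$. The projection keeps between half and all of the volume, and it does not increase the weight of the leaving edges.
\end{proof}

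\end{document}
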